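# Gradient Descent Learns Compositions by Deduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Training examples can determine a compositional rule without enabling gradient descent to find it. We identify exactly what gradient descent extracts from complete-task answers when hidden meanings are combined by a finite group or any other Latin operation. For two composer models with zero-initialised trainable parameters, and for every training set, each gradient step performs one round of deduction: it learns a meaning precisely when some example contains that meaning as its only unknown. This yields an exact learning curve for random examples of mixed difficulty, which is stable under small random initialisation and low label noise. For groups, we prove by reduction from sparse learning parity with noise, or its analogue over the group, that no polynomial-time learner exceeds this curve at any positive noise rate. Finally, we give a task-independent input distribution on which gradient descent recovers the entire rule from $(1+\delta)n$ passive examples, where $n$ is the number of unknown meanings and $\delta>0$ is arbitrary. This matches the counting bound, even when the group table must also be learned.

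## 1 Introduction

A learner that sees only final answers must work out several hidden meanings at once. Anonymous (2026) studies this problem for products of relabelled group elements. That paper constructs small sets of examples, centred on a reference input called the anchor, that provably determine the rule. Its gradient-trained composer nevertheless reaches only 28% held-out accuracy on them. This leaves a basic question: *which relationships between examples can gradient descent use, and could another efficient learner use more?*

The same paper proves a cancellation law. Because a group table is Latin, one uniformly uncertain input makes the whole prediction uniform. The law is presented there as an obstacle, since it suppresses the learning signal. It also protects the learner. An example with two unresolved meanings sends no gradient to either, while an example with one sends a gradient pointing exactly at the truth. A learner that begins without arbitrary preferences therefore never acquires a false one.

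We show that this remains true throughout training, so that the trajectory is described by a combinatorial closure of the training set. We then compare the closure with all polynomial-time algorithms. The problem that remains when deduction stops can be simulated from an instance of sparse learning parity with noise (LPN). The reduction loses nothing in the sample size at which hardness begins. A qualitative cryptographic assumption thus determines a whole learning curve, including its constants.

We make three contributions:

- **An exact description of gradient training.** For every Latin operation, training set and step size, the meanings learned after $t$ steps are those obtained by $t$ rounds of deduction. This holds with a supplied table and with a learned table.
- **Optimality among efficient learners.** We compute the learning curve for every bounded mixture of difficulties. Under sparse LPN over the task's group, and away from the curve's critical points, it is the best curve available to any polynomial-time learner in the low-noise limit.
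- **Passive recovery at the counting bound.** With an inverse-square mixture of difficulties, gradient descent becomes correct on every input after $O(\log\log\log n)$ steps on $(1+\delta)n$ examples.

The results allow passively collected examples and non-invertible input dictionaries, two extensions left open by Anonymous (2026).

## 2 Related work

**Compositional learning and training distributions.** Easy examples provably help gradient methods learn parities (Cornacchia & Mossel, 2023; Abbe et al., 2023; Medvedev et al., 2026) and permutation compositions (Wang et al., 2025). These works give polynomial guarantees for particular distributions, on more generic architectures than ours. We characterise every training set and obtain optimal constants. Our condition resembles the merged-staircase property of Abbe et al. (2022), with examples in place of the target's monomials. Purpose-built networks can emulate arbitrary efficient learners (Abbe & Sandon, 2020), whereas our models only evaluate the composition.

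**Hidden meanings and deduction.** The soft composer is a neuro-symbolic model in the sense of Manhaeve et al. (2018), and losses of this kind are generally nonconvex (van Krieken et al., 2024). The task, the answer-based coordinates for groups and the cancellation law come from Anonymous (2026). That paper also evaluates the model on mixtures of uniform and correct dictionaries. We prove that training preserves such mixtures. Completing a table from a relation with one gap is the deduction step of Todd & Coxeter (1936), and a related link between belief propagation and constraint propagation appears in Dechter & Mateescu (2003). Liao et al. (2024) and Nayak & Varshney (2024) *assume* that learners acquire concepts by a process of this kind. We derive it from the gradient.

**Erasure codes and computational limits.** The closure is the peeling decoder of erasure coding. Its fixed-point analysis is due to Luby et al. (2001) and Darling & Norris (2005). The inverse-square, or soliton, distribution is due to Luby (2002), and our mixture adapts its robust and truncated forms (Luby, 2002; Shokrollahi, 2006). We claim no novelty for these ingredients and prove the versions we need. In other inference problems, message passing has been shown optimal within restricted classes of algorithms (Celentano et al., 2020). Our bound concerns all polynomial-time algorithms and rests on sparse LPN (Alekhnovich, 2003; Applebaum et al., 2010).

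## 3 Framework for learning by deduction

### 3.1 Tasks and anchors

Let $G$ have $q\ge2$ elements. An operation $\oplus$ on $G$ is *Latin* if fixing either argument gives a bijection in the other. Every group operation is Latin. Let $Q$ be an input alphabet of size $b\ge2$ and $Y$ an answer alphabet of size $q$. A task with $p\ge2$ positions is

$$F(x)=\phi\big(g_1(x_1)\oplus\cdots\oplus g_p(x_p)\big),\qquad x\in Q^p,\tag{1}$$

bracketed from the left. The *dictionaries* $g_i:Q\to G$ are arbitrary maps, and the *decoder* $\phi:G\to Y$ is a bijection. A training set is a multiset of pairs $(x,F(x))$.

Fix an *anchor* $a\in Q^p$ and put $o=F(a)$. The *radius* of an input is the number of positions where it differs from $a$.

**Lemma 1 (Answer-based coordinates).** *There are maps $s_i:Q\to Y$ with $s_i(a_i)=o$, and Latin operations $\odot_2,\dots,\odot_p$ on $Y$ with identity $o$, such that*

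$$F(x)=s_1(x_1)\odot_2s_2(x_2)\odot_3\cdots\odot_ps_p(x_p),$$

*bracketed from the left. If $G$ is a group, all the $\odot_i$ coincide, and $F$ also has a representation (1) in which every $g_i(a_i)$ is the identity.*

For groups, the factorisation is Theorem 1 of Anonymous (2026). Appendix A proves the general statement.

### 3.2 Learning systems

Each model has a set of *entries*. An entry $v$ has a hidden value $g(v)$ and a parameter vector $w_v\in\mathbb R^q$. The *trace* of an input is the multiset of entries used in its true computation. We write $e_r$ for a one-hot vector and $\mathbf u$ for the uniform distribution.

#### 3.2.1 Soft composer

This model receives the table of $\oplus$. Its entries are the *rows* $(i,t)$, with values $g_i(t)$, and the answers $y$, with values $\phi^{-1}(y)$. Put $P_v=\operatorname{softmax}(w_v)$. The score of answer $y$ is

$$f(x)_y=\Pr[r_1\oplus\cdots\oplus r_p=r_0],\qquad r_i\sim P_{(i,x_i)},\quad r_0\sim P_y,\tag{2}$$

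with independent draws. The loss is the sum of $-\log f(x)_y$ over training pairs. The trace of $x$ consists of its $p$ rows and the answer $F(x)$.

This is the composer of Anonymous (2026), without its penalties and with the decoder normalised over latent values instead of answers. The two normalisations agree when the decoder is revealed.

#### 3.2.2 Linear composer

This model receives neither the table nor the decoder. Its entries are the rows $(i,t)$, with values $s_i(t)$, and the *cells* $(i,y,z)$, with values $y\odot_iz$. It computes

$$f_1=w_{(1,x_1)},\qquad f_i=\sum_{y,z\in Y}f_{i-1}[y]\;w_{(i,x_i)}[z]\;w_{(i,y,z)},\qquad f(x)=f_p.\tag{3}$$

For group tasks we *tie* the tables by dropping the index $i$ from cells. The loss is the sum of $\frac12\|f(x)-e_y\|^2$, and parameters are clipped to $[0,1]$ after each step. The trace of $x$ consists of its $p$ rows and the $p-1$ cells used in Lemma 1.

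### 3.3 Seeds, blank start and closure

A set $C_0$ of entries, the *seeds*, is frozen at the correct one-hot values of $P_v$ or $w_v$. In the linear composer, the seeds are the anchor rows and the cells with $y=o$ or $z=o$. They are determined by the single example $(a,o)$. In the soft composer we specify the seeds in each result. For groups, Lemma 1 allows its anchor rows to be seeded with the identity.

The *blank start* sets $w_v=0$ for every other entry. Training is full-batch gradient descent on all these entries, with step size $\eta>0$. A model is *exact* if $F(x)$ is the unique highest-scoring answer for every $x\in Q^p$.

Define the rounds of deduction by

$$C_{t+1}=C_t\cup\{v:\text{some training trace contains }v\text{ once, and its other entries lie in }C_t\}.$$

Their union $C_\infty$ is the *closure* of the training set.

## 4 Sampling setup and research questions

**Research questions.** We address four questions in turn.

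- RQ1: What does gradient descent learn from a given training set?
- RQ2: How does its accuracy depend on the number and difficulty of random examples?
- RQ3: Can another efficient learner do better on those examples?
- RQ4: How few passive examples allow it to recover the whole rule?

### 4.1 Random examples and evaluation

For RQ2–RQ4 we fix $q$ and $b$ and let $p\to\infty$. The soft composer's seeds are the anchor rows and the answers. The set $V$ of remaining rows has size $n=p(b-1)$. The *support* of an input is its set of rows in $V$.

A *mixture* is a vector $\beta=(\beta_1,\dots,\beta_K)$ of nonnegative numbers. For each $j$, the training set contains an independent $\operatorname{Poisson}(\beta_jn)$ number of independent uniform inputs of radius $j$. Under *noise rate* $\nu$, each label is independently replaced by a uniform answer with probability $\nu$. Define

$$\Lambda(\xi)=\sum_{j=1}^Kj\beta_j\xi^{j-1},\qquad \xi_0=0,\qquad \xi_{t+1}=1-e^{-\Lambda(\xi_t)}.\tag{4}$$

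The sequence increases to the least fixed point $\xi_*<1$. We call $\beta$ *regular* if $(1-\xi_*)\Lambda'(\xi_*)<1$. When $\beta_1>0$, all but finitely many positive multiples of $\beta$ are regular (Appendix C.2).

*Accuracy at radius $k$* is the probability of answering $F(x)$ on an independent uniform input of radius $k$, averaged over the training set. For this purpose the soft composer samples its answer from $f(x)$. The benchmark is

$$\mathcal A_k=\xi_*^k+\frac{1-\xi_*^k}{q}.\tag{5}$$

## 5 Results and analysis

### 5.1 A1: Each gradient step is one round of deduction

**Theorem 1 (Exact trajectory).** *Take any task (1), any training set and any $\eta>0$, and train either composer from the blank start. There are confidences $\epsilon_v(t)\in[0,1]$, nondecreasing in $t$, such that after $t$ steps*

$$P_v=\mathbf u+\epsilon_v(t)\,(e_{g(v)}-\mathbf u)\quad\text{(soft)},\qquad w_v=\epsilon_v(t)\,e_{g(v)}\quad\text{(linear)},\tag{6}$$

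*and*

$$\epsilon_v(t)>0\iff v\in C_t.$$

*Suppose each training trace has at most $K$ non-seed entries, counted with multiplicity, and let $0<\gamma\le1/(2K)$. Then every entry of $C_j$ has confidence at least $1-\gamma$ after $j\lceil2\log(q/\gamma)/(\eta\gamma)\rceil$ steps.*

Let $\Pi$ be the product of the confidences in the trace of $x$. The correct answer scores $(1+(q-1)\Pi)/q$ in the soft composer and $\Pi$ in the linear composer. Every other answer scores at most $1/q$ and $0$, respectively. Hence the model is exact once the closure covers all entries. Rows outside the closure remain blank forever, even if the examples determine them. Appendix B proves the theorem and the following corollary.

**Corollary 1 (Radius-two examples).** *Suppose the dictionaries are bijective.*

*(a) Let $G$ be a group. Take the anchor, all inputs of radius one, and all inputs $(t,t_j,a_3,\dots,a_p)$ with $t\in Q$ and $j\le d$, where $s_2(t_1),\dots,s_2(t_d)$ generate $(Y,\odot)$. With the anchor rows and the $d$ rows $(2,t_j)$ as seeds, the soft composer becomes exact.*

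*(b) For any Latin operation, take all inputs that differ from the anchor at most in position 1 and one other position. The linear composer is exact after two steps.*

Part (a) uses the conservative version of the structured training set of Anonymous (2026), in which $d\le\log_2q$. The anchor rows are free, so trying the $q^d$ values of the other seeds produces an exact run. Part (b) includes the non-associative Fano tasks that their recovery algorithm rejects.

### 5.2 A2: The learning curve is a fixed point

**Theorem 2 (Learning curve).** *Fix $\beta$, $k\ge1$ and $\eta>0$, and train the soft composer on any sequence of tasks (1).*

*(a) With the blank start and clean labels, the fraction of $V$ with positive confidence after $t$ steps tends in probability to $\xi_t$, for each fixed $t$. If $\beta$ is regular, the fraction ever learned tends to $\xi_*$, and the accuracy at convergence tends to $\mathcal A_k$.*

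*(b) For every $\gamma\in(0,1)$ there are positive constants $T,\sigma,\nu_0$, independent of $p$, with the following property. For any initial logits in $[-\sigma,\sigma]$ and any noise rate $\nu\le\nu_0$, the accuracy after $T$ steps is within $\gamma$ of $\mathcal A_k$ for all large $p$.*

Part (b) shows that the curve does not depend on exact symmetry at initialisation. It describes ordinary training with a constant step size from small random logits. The proof is in Appendix C.

### 5.3 A3: No efficient learner exceeds the curve

Let $G$ be a group. A *literal* in $\omega\in G^n$ is an expression $c\,\omega_i^{\kappa}\,c'$, specified by an index $i$, a sign $\kappa=\pm1$ and constants $c,c'\in G$. A *sample* is a uniform triple of literals with distinct indices, labelled by the product of their values. The label is replaced by a uniform element with probability $\tau$.

**Assumption 1 (Sparse LPN over $G$).** *For every $\tau>0$ there is $\zeta>0$ such that no randomised polynomial-time algorithm distinguishes $n^{1+\zeta}$ samples with a uniform secret $\omega$ from samples with independent uniform labels, except with advantage $o(1)$.*

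For $G=\mathbb Z_2$, this is the standard noisy 3-XOR assumption. It is conjectured for every $\zeta<1/2$, in line with sum-of-squares lower bounds (Kothari et al., 2017). For $G=\mathbb Z_\ell$ with $\ell$ prime, it follows from sparse LPN over $\mathbb F_\ell$ (Dao et al., 2023) by keeping the samples with coefficients $\pm1$. For other groups it is the natural analogue, which has been studied less.

**Theorem 3 (Computational optimality).** *Let $G$ be a finite group satisfying Assumption 1, and let the dictionaries be independent uniformly random maps. Fix a regular mixture $\beta$, a radius $k$ and a noise rate $\nu\in(0,1)$. Every randomised polynomial-time learner has accuracy at most $\mathcal A_k+o(1)$, even if it is given the table, the decoder and the anchor meanings.*

By Theorems 2 and 3, the best polynomial-time accuracy tends to $\mathcal A_k$ as $\nu\to0$, and gradient descent attains that limit. Some noise is necessary for such a statement, because Gaussian elimination applies to clean abelian tasks.

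The proof, in Appendix D, examines the examples that remain when deduction stops. Regularity says precisely that those with two unknowns form a subcritical graph. Contracting its small components leaves equations with at least three unknowns, which we generate from sparse LPN samples.

The theorem quantifies the gap between sufficient and usable supervision. Take only radii one and three, with $12\beta_1\beta_3<1$. Then $\Lambda(2\beta_1)\le2\beta_1$, so $\xi_*\le2\beta_1$ and the mixture is regular. Efficient accuracy at radius three is at most $1/q+8\beta_1^3+o(1)$. Exhaustive search over the $q^n$ tasks, by contrast, has accuracy tending to one as $\beta_3$ grows, by uniform convergence for finite classes.

### 5.4 A4: An inverse-square mixture reaches the counting bound

Uniformly random dictionaries give $q^n$ equally likely functions once the decoder and anchor meanings are fixed. Any learner that sees $m$ labels therefore recovers $F$ with probability at most $q^{m-n}$, even with adaptive queries and unlimited computation.

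Fix $\delta\in(0,1)$, put $K=\lceil6\delta^{-1}\log n\rceil$, and let

$$\beta_1=\delta,\qquad\beta_j=\frac{1+\delta}{j(j-1)}+\delta\,\mathbf 1[j=K]\quad(2\le j\le K).\tag{7}$$

**Theorem 4 (Passive exact recovery).** *There is $T=O(\log\log\log n)$ such that, for any fixed sequence of tasks, the following hold with probability $1-o(1)$. The clean training set drawn from (7) has at most $(1+4\delta)n$ examples, and:*

*(a) The soft composer, trained from the blank start with any step size, is exact from step $T$ onwards. With $\eta=2\log(30pq)$, it is exact at step $T$ from every initialisation in $[-\sigma,\sigma]$, for some $\sigma=n^{-o(1)}$.*

*(b) For a group task with bijective or uniformly random dictionaries, the tied linear composer, trained from the blank start with any step size, is exact from step $T+2$ onwards.*

In part (b), the learner starts with only the pair $(a,F(a))$. It learns the table and all meanings jointly. From inputs of radius $O(\log n)$, it extrapolates to all $b^p$ inputs, including for non-solvable groups.

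The shape of the mixture is forced. Along any sequence of fixed mixtures with $\sum_j\beta_j\to1$ and $\xi_*\to1$, we have $\beta_1\to0$ and $\beta_j\to1/(j(j-1))$ for each $j\ge2$. Appendix E proves the theorem and this familiar property of the soliton distribution.

## 6 Discussion and Conclusion

For these composers, the useful structure in a training set is an order in which each example introduces one new meaning. Gradient descent finds such an order whenever one exists, without a schedule. For random examples around an anchor, the same criterion also marks the limit of efficient noise-tolerant learning, subject to Assumption 1.

Some restriction on initialisation is necessary. Over $\mathbb Z_2$, every row has the form (6) with a signed confidence. The supports $\{v\},\{v,u\},\{v,u'\}$ have full closure, and their loss is, up to a constant,

$$-\log(1+\epsilon_v)-\log(1+\epsilon_v\epsilon_u)-\log(1+\epsilon_v\epsilon_{u'}).$$

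Gradient flow never leaves the wrong region $\epsilon_v<0$, $\epsilon_u,\epsilon_{u'}<-1/2$. We have not analysed the unseeded, penalised runs of Anonymous (2026), so we do not claim to derive their measured accuracies.

The results concern Latin operations and bijective decoders, and do not cover generic networks such as Transformers. The lower bounds use unrestricted dictionaries, since bijectivity supplies extra information. The optimal curve at a fixed positive noise rate is not determined here.

## AI use and reproducibility statement

This paper was written by an AI system. It reports no experiments. The appendices contain the proofs, which have not been machine-checked.

## A Answer-based coordinates

*Proof of Lemma 1.* Let $h_i$ be the composition of the first $i$ anchor meanings. Define bijections $G\to Y$ by

$$\psi_p=\phi,\qquad\psi_{i-1}(r)=\psi_i(r\oplus g_i(a_i)),\qquad\chi_1=\psi_1,\qquad\chi_i(r)=\psi_i(h_{i-1}\oplus r)\quad(i\ge2).$$

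Then $\psi_i(h_i)=o$ and $\chi_i(g_i(a_i))=o$. Put

$$s_i=\chi_i\circ g_i,\qquad y\odot_iz=\psi_i\big(\psi_{i-1}^{-1}(y)\oplus\chi_i^{-1}(z)\big).$$

Each $\odot_i$ is Latin, and substitution gives $y\odot_io=y$ and $o\odot_iz=z$. By induction, composing the first $i$ values $s_j(x_j)$ gives $\psi_i(g_1(x_1)\oplus\cdots\oplus g_i(x_i))$. The case $i=p$ is the factorisation.

In a group, $\psi_i(r)=\phi(rh_i^{-1}h_p)$. Hence $y\odot_iz=\phi(\phi^{-1}(y)h_p^{-1}\phi^{-1}(z))$, independently of $i$. With $h_0=1$, the dictionaries $t\mapsto h_{i-1}g_i(t)h_i^{-1}$ and the decoder $r\mapsto\phi(rh_p)$ represent $F$ and send the anchor symbols to the identity. ∎

The last change of representation preserves independence and uniformity of the non-anchor meanings.

## B Exact gradient trajectories

The blank start satisfies (6), with confidence one on seeds and zero elsewhere. We compute one step from an arbitrary point of the form (6). For an occurrence of an entry $v$ in a trace, let $\pi$ be the product of the confidences of all other occurrences in that trace.

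### B.1 Soft composer

Under (6), the draw for an entry $u$ equals $g(u)$ with probability $\epsilon_u$ and is otherwise uniform. By the Latin property, one uniform draw makes the equation in (2) hold with probability $1/q$, whatever the other draws are. If all draws other than that of $v$ are correct, the equation for a correctly labelled input holds exactly when $v$ is also drawn correctly. Therefore

$$\Pr[\text{equation holds}\mid v\text{ draws }r]=\pi\,\mathbf 1[r=g(v)]+\frac{1-\pi}{q}.$$

In particular, $f(x)_{F(x)}=(1+(q-1)\epsilon_v\pi)/q$. For a wrong answer, the equation fails when all draws are correct, so its score is at most $1/q$.

Let $\widetilde P_v$ be the law of the draw of $v$ given that the equation holds. Differentiating the softmax and applying Bayes' rule gives

$$\nabla_{w_v}\log f(x)_{F(x)}=\widetilde P_v-P_v=\frac{\pi P_v[g(v)]}{f(x)_{F(x)}}\,(e_{g(v)}-P_v).$$

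Here $e_{g(v)}-P_v=(1-\epsilon_v)(e_{g(v)}-\mathbf u)$. A non-seed entry therefore keeps the form $w_v=\theta_v(e_{g(v)}-\mathbf u)$, with

$$\theta_v\leftarrow\theta_v+\eta\sum\pi\,(1-\epsilon_v)\,\frac{1+(q-1)\epsilon_v}{1+(q-1)\epsilon_v\pi},\qquad1-\epsilon_v=\frac{q}{e^{\theta_v}+q-1}.\tag{8}$$

The sum runs over occurrences of $v$ in training traces. The fraction inside it is at least one.

### B.2 Linear composer

Expand (3) as a sum over assignments of values to the $p$ rows and to the partial results. Each term is a product of $2p-1$ parameter coordinates. Call a factor $w_v[r]$ *wrong* if $r\ne g(v)$. Wrong factors vanish under (6). The only term without one is the true computation, so $f(x)=\Pi e_{F(x)}$. The negative gradient of this example's loss is therefore $(1-\Pi)\nabla f(x)_{F(x)}$.

Consider a term with exactly one wrong factor. That factor changes the partial result at its position, either directly or by the Latin property. All later steps apply the same bijections as the true computation, so the final result differs from $F(x)$.

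Thus every term of $f(x)_{F(x)}$ other than the true computation has at least two vanishing factors, and has zero gradient. The true computation involves only coordinates $w_v[g(v)]$. Form (6) is preserved, with

$$\epsilon_v\leftarrow\min\Big\{1,\ \epsilon_v+\eta\sum\pi\,(1-\epsilon_v\pi)\Big\}.\tag{9}$$

### B.3 Proof of Theorem 1

All increments in (8) and (9) are nonnegative. If $\epsilon_v=0$, its increment is positive exactly when some occurrence has $\pi>0$. This means that $v$ occurs once in that trace and all its other entries have positive confidence. Induction gives $\epsilon_v(t)>0\iff v\in C_t$.

For the rate, suppose all entries of $C_{j-1}$ have confidence at least $1-\gamma$. Each $v\in C_j\setminus C_{j-1}$ then has an occurrence with $\pi\ge1-K\gamma\ge1/2$. While $\epsilon_v<1-\gamma$, the increment in (8) or (9) is at least $\eta\gamma/2$. In the soft composer, $\theta_v\ge\log(q/\gamma)$ implies $\epsilon_v\ge1-\gamma$. Since also $\log(q/\gamma)>1$, a further $\lceil2\log(q/\gamma)/(\eta\gamma)\rceil$ steps suffice in both models. ∎

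### B.4 Proof of Corollary 1

For (a), use the representation in which the anchor meanings are the identity. The elements $g_2(t_j)$ then generate $G$. The anchor example puts the answer $\phi(1)$ in the closure.

Suppose $\phi(r)$ is in the closure, and let $g_1(t)=r$. The row $(1,t)$ is a seed or follows from the input $(t,a_2,\dots,a_p)$. The input $(t,t_j,a_3,\dots,a_p)$ then supplies the answer $\phi(r\,g_2(t_j))$. Since $G$ is finite, this reaches every answer. The inputs of radius one supply all remaining rows.

For (b), an input of radius one has a single non-seed entry, its changed row. Hence $C_1$ contains all rows. An input changed to $t$ at position 1 and to $t'$ at position $i$ has one further non-seed entry, the cell $(i,s_1(t),s_i(t'))$. The maps $s_i$ are bijective, so $C_2$ contains all cells. ∎

### B.5 Perturbations

**Lemma 2.** *Suppose a trace of the soft composer has at most $K$ non-seed entries, and each of their logits changes by at most $\lambda$. Then the example's score changes by at most $K\lambda$, and each coordinate of its loss gradient changes by at most $2K\lambda$.*

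*Proof.* The joint law of the non-seed draws has weights proportional to $\exp(\sum_vw_v[r_v])$. The same holds, on a smaller set, after conditioning on the equation in (2). Move the logits linearly between the two points. Under either law, the derivative of an event's probability is the covariance of its indicator with a variable of absolute value at most $K\lambda$. This covariance has absolute value at most $K\lambda$. Apply this to the score, to $P_v$ and to $\widetilde P_v$. ∎

Consequently, if each relevant row lies in at most $\Delta$ examples, one step multiplies the largest logit difference between two runs by at most $1+2\eta K\Delta$.

## C Closure of random training sets

Put $R_t=C_t\cap V$ for the soft composer, and $\hat\xi_t=|R_t|/n$. These sets depend only on the training inputs. The numbers of copies of different inputs are independent Poisson variables.

### C.1 Successive rounds

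For $v\notin A\subseteq V$, let $\Lambda_v(A)$ be the expected number of training supports that contain $v$ and lie in $A\cup\{v\}$. On average, $j\beta_j$ supports of size $j$ contain $v$. Their other rows are distributed as independent uniform rows, conditioned on all positions being distinct. That condition has probability at least $1-j^2/p$, so

$$|\Lambda_v(A)-\Lambda(|A|/n)|\le\sum_jj^3\beta_j/p.\tag{10}$$

**Lemma 3.** *Set $\Lambda_v(R_{-1})=0$. Given $R_0,\dots,R_t$, the events $v\notin R_{t+1}$, for $v\notin R_t$, are independent and have probabilities*

$$\exp\big(\Lambda_v(R_{t-1})-\Lambda_v(R_t)\big).\tag{11}$$

*If $K=O(\log n)$ and $\sum_j\beta_j=O(1)$, then with probability $1-o(1)$,*

$$\big|1-\hat\xi_{t+1}-e^{-\Lambda(\hat\xi_t)}\big|\le n^{-1/4}\qquad\text{for all }t\le\log n.\tag{12}$$

*Proof.* For $t=0$, (11) is immediate. For $t\ge1$, the history is determined by the supports with at most one row outside $R_{t-1}$. A row $v\notin R_t$ joins next exactly when some support contains $v$ and lies in $R_t\cup\{v\}$. Those lying in $R_{t-1}\cup\{v\}$ are known to be absent. The others have at least two rows outside $R_{t-1}$, so the history does not affect their counts. These families are disjoint for different $v$, which proves (11).

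By (10) and Hoeffding's inequality, with probability $1-o(1)$,

$$1-\hat\xi_{t+1}=(1-\hat\xi_t)\,e^{\Lambda(\hat\xi_{t-1})-\Lambda(\hat\xi_t)}+O(n^{-1/3})$$

for all $t\le\log n$, where $\Lambda(\hat\xi_{-1})$ is read as zero. The exponential factors are at most one and telescope. The accumulated error is $O(n^{-1/3}\log n)$. ∎

### C.2 Proof of Theorem 2(a)

Equation (12) gives $\hat\xi_t\to\xi_t$ in probability for fixed $t$. We must still rule out substantial growth in later rounds.

Each possible support of size $j$ has mean multiplicity $(1+o(1))\,j!\,\beta_jn^{1-j}$. Fix two rows and a set $A$. The expected number of supports that contain both rows and have all their other rows in $A$ is at most

$$(1+o(1))\sum_{j\ge2}j!\,\beta_jn^{1-j}\frac{|A|^{j-2}}{(j-2)!}=(1+o(1))\frac{\Lambda'(|A|/n)}{n}.\tag{13}$$

For $t\ge1$, every row added in round $t+1$ shares such a support, with $A=R_t$, with a row added in round $t$. Hence (11) and (13) give

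$$\mathbb E[\hat\xi_{t+1}-\hat\xi_t\mid R_0,\dots,R_t]\le(1+o(1))(1-\hat\xi_t)\Lambda'(\hat\xi_t)\,(\hat\xi_t-\hat\xi_{t-1}).$$

By regularity, there is $\rho<1$ such that, for all small $\gamma>0$, the coefficient is at most $\rho$ while $|\hat\xi_t-\xi_*|\le\gamma$. Start at a fixed $t_0\ge1$ with $\xi_*-\xi_{t_0-1}\le\gamma'<\gamma/2$. The expected further growth, up to and including a step that leaves this window, is at most $\rho\gamma'/(1-\rho)+o(1)$. By Markov's inequality, the window is left with probability $O(\gamma'/\gamma)+o(1)$. Letting $\gamma'\to0$ proves

$$|R_\infty|/n\to\xi_*\quad\text{in probability}.\tag{14}$$

A test support lies in $R_\infty$ with probability $\xi_*^k+o(1)$. By Theorem 1, its correct score then tends to one, and otherwise it stays at $1/q$. ∎

**Regularity is generic.** Suppose $\beta_1>0$ and put $h(\xi)=-\log(1-\xi)/\Lambda(\xi)$. For the mixture $\alpha\beta$, the point $\xi_*$ is the first solution of $h=\alpha$, so $h'(\xi_*)\ge0$. Differentiation shows that regularity is equivalent to $h'(\xi_*)>0$. The function $h'$ is analytic on $[0,1)$ and tends to infinity at 1, so it has finitely many zeros.

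### C.3 Proof of Theorem 2(b)

Compare the run with a reference run that has the same inputs, the blank start and clean labels. Choose $j$ with $\xi_j^k\ge\xi_*^k-\gamma/5$. Theorem 1 gives a constant $T$ at which all rows of $R_j$ have reference confidence at least $1-\gamma/(5\max\{K,k\})$. Rows outside $R_T$ are blank. The reference accuracy at step $T$ is therefore within $2\gamma/5+o(1)$ of $\mathcal A_k$.

Call two rows adjacent if they share a training support. Consider chains of $i$ distinct examples in which the first contains a given row and consecutive supports intersect. Their expected number is at most $(K\Lambda(1))^i$. By Markov's inequality, there is a constant $M\ge1$ such that, with probability at least $1-\gamma/5$, at most $M$ examples contain a row within distance $T$ of the test support. Take $\nu_0=\gamma/(10M)$. The probability that noise affects one of these examples is at most $\gamma/10$.

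Outside these two exceptional events, apply Lemma 2 inductively. At step $t$, the two runs differ by at most $\sigma(1+2\eta KM)^t$ on rows within distance $T-t$ of the test support. Choose $\sigma$ so that $k\sigma(1+2\eta KM)^T\le\gamma/10$. The test scores then differ by at most $\gamma/10$. The errors sum to $4\gamma/5+o(1)$. ∎

## D Reduction from sparse LPN

We prove Theorem 3. By Appendix A, we may take the anchor meanings to be the identity and identify $Y$ with $G$. Then $F(x)$ is the ordered product of $g(v)$ over the support of $x$, and $g$ is uniform on $G^V$. We take the fixed parameters to be rational, so that the sampling below can be implemented with negligible error.

Suppose a polynomial-time learner has accuracy at least $\mathcal A_k+\gamma$ for infinitely many $p$, where $\gamma>0$. Put $J=\max\{K,4k\}$ and choose $\tau>0$ with $(1-\tau)^J\ge1-\nu$. We construct a distinguisher for $n^{1+\zeta}$ samples, for any $\zeta>0$. The secret is indexed by $V$.

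### D.1 The examples left by deduction

The distinguisher draws its own training inputs and computes $R=R_\infty$ and $U=V\setminus R$. The *gaps* of an input are its rows in $U$. No training input has exactly one gap.

The event $R=A$ depends only on inputs with at most one row outside $A$. Given $R$ and the inputs without gaps, the inputs with at least two gaps therefore keep their original independent Poisson multiplicities.

Inputs with exactly two gaps form a multigraph $\Gamma$ on $U$. By (13), (14) and regularity, with probability $1-o(1)$ we have $|U|\ge(1-\xi_*)n/2$, and every edge has mean multiplicity at most $\rho/|U|$ for a constant $\rho<1$. A random graph on $N$ vertices with independent edges of probability at most $\rho/N$ has all components of size $O(\log N)$, with probability $1-o(1)$ (Erdős & Rényi, 1960). Thus the components of $\Gamma$ have size at most $W=O(\log n)$. The expected number of cycles, including double edges, is at most $\sum_{j\ge2}\rho^j=O(1)$.

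Fix a spanning forest of $\Gamma$. Call a training input *exceptional* if either

- it is an edge of $\Gamma$ outside the forest, or
- it has at least three gaps, two of which lie in one component.

The number of the first kind is at most the number of cycles. Given $\Gamma$, the number of the second kind is Poisson with mean $O(nW\cdot n^{-1})=O(\log n)$, by (13). Hence there are $O(\log n)$ exceptional inputs with probability $1-o(1)$. The distinguisher answers "uniform" if any of these bounds fails.

### D.2 Embedding the secret

Draw $g$ uniformly on $R$. Draw independent uniform clean answers for the forest edges. Choose a root $v$ in each component and define $g(v)=\omega_v$.

A forest edge imposes an equation $c\,g(v)\,c'\,g(v')\,c''=y$ with known constants. This determines either endpoint as the inverse of the other, multiplied on both sides by known constants. Every $g(v)$ with $v\in U$ is therefore a known literal in the secret at its root.

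Given $g$ on $R$, the root values and edge answers are in bijection with the assignments of $g$ on $U$. Hence $g$ is uniform on $G^V$ and independent of the inputs.

The distinguisher knows the clean answers for forest edges and for inputs without gaps, and it adds their noise itself. If an input has $j\ge1$ gaps in distinct components, its answer is a product of $j$ known literals with distinct indices. We absorb the values of its other rows into the constants by a fixed rule.

### D.3 Generating longer equations

We cancel shared literals between samples, a standard device for sparse constraints (see Feige & Ofek, 2007). The inverse of a literal is again a literal. Sort the samples into $2q^2n$ buckets by their first literal, and assume for now that no bucket runs out.

For $3\le j\le J$, choose a uniform literal $\ell_1$ and take $j-2$ unused samples of the form

$$(\ell_1,\ell_2,\lambda_1),\quad(\lambda_1^{-1},\ell_3,\lambda_2),\quad\dots,\quad(\lambda_{j-3}^{-1},\ell_{j-1},\ell_j).$$

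For $j=3$ this is the single sample $(\ell_1,\ell_2,\ell_3)$. Multiply the labels in order. With probability $(1-\tau)^{j-2}$ no label was replaced, and the result is the value of $\ell_1\cdots\ell_j$. Otherwise it is uniform. Add independent noise to make the total replacement probability exactly $\nu$.

The law of $(\ell_1,\dots,\ell_j)$ is invariant under permutations of the indices, and its signs and constants are independent and uniform. Repeat until the indices are distinct. This gives a uniform $j$-tuple with distinct indices and its noisy product. If the original labels are uniform, the new labels are independent and uniform.

**Changing the distribution.** Let $\mathcal D$ be a distribution on objects, each associated with a tuple of between 3 and $J$ literals with distinct indices. Suppose every $j$-tuple has probability $O((W/n)^j)$ under $\mathcal D$. Let $N_j=O(n^j)$ be the number of $j$-tuples.

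Choose $j$ uniformly and generate a labelled tuple. Accept it with probability $N_j\Pr_{\mathcal D}[\text{tuple}]/M$, where $M=O(W^J)$ makes all these probabilities at most one. On acceptance, draw an object from $\mathcal D$ conditioned on the tuple. The result has law $\mathcal D$ and carries its product with noise rate $\nu$. The expected number of attempts is polylogarithmic. In both uses below, the probabilities are computed by enumerating $n^{O(J)}$ objects.

We will request $O(n)$ objects. With probability $1-o(1)$ this uses $n\operatorname{polylog}n$ samples. Each request goes to a given bucket with conditional probability $O(1/n)$. By Chernoff bounds, every bucket receives at most $\operatorname{polylog}n$ requests and holds $\Omega(n^\zeta)$ samples, with probability $1-o(1)$. The experiment with inexhaustible buckets therefore agrees with the real one except with probability $o(1)$.

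### D.4 Completing the training set

Consider the non-exceptional training inputs with at least three gaps. Given their number and all the other inputs, they are independent draws from their normalised Poisson intensity.

If $\beta_j=0$ for all $j\ge3$, there are none. Otherwise their total intensity is $\Omega(n)$, because $|U|=\Omega(n)$. The intensity of inputs with a specified set of $j$ gaps is $O(n^{1-j})$. A tuple of literals fixes the components of the gaps, leaving at most $W^j$ choices. The hypothesis of D.3 therefore holds. Replace these inputs by equally many labelled inputs generated there.

Only the exceptional labels are missing. Run the learner on all $q^{O(\log n)}=n^{O(1)}$ assignments of them, presenting the examples in random order. If the samples come from a secret, imagine labelling the exceptional inputs by $F$ with independent noise. That assignment is among those tried, and its run has exactly the distribution of the learning problem, up to the $o(1)$ failure events above. Call it the *true run*.

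### D.5 Detecting an advantage

Let $1/q+\alpha$ be the accuracy of the true run's predictor on a test input conditioned to have at least one gap. Here $\alpha$ is a function of the task, the training set and the learner's training coins. By (14), the fraction of test inputs without gaps tends in probability to $\xi_*^k$. The assumed accuracy therefore implies $\mathbb E[\max\{\alpha,0\}]\ge\gamma-o(1)$, and hence

$$\Pr[\alpha\ge\gamma/2]\ge\gamma/2-o(1).\tag{15}$$

A test input may have only one or two gaps, in which case D.3 cannot label it. We combine four inputs instead.

Let $(y_1,\hat y_1)$ and $(y_2,\hat y_2)$ be independent copies of a value and a prediction that agree with probability $1/q+\alpha$. Let $\mu$ be the law of $y_1\hat y_1^{-1}$. Then

$$\Pr[y_1^{-1}y_2=\hat y_1^{-1}\hat y_2]=\sum_{r\in G}\mu(r)^2=\frac1q+\sum_{r\in G}\Big(\mu(r)-\frac1q\Big)^2\ge\frac1q+\alpha^2.$$

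Apply this twice to independent test inputs $x^1,\dots,x^4$, each conditioned to have a gap. Substituting the learner's four predictions into

$$\big(F(x^1)^{-1}F(x^2)\big)^{-1}\big(F(x^3)^{-1}F(x^4)\big)\tag{16}$$

gives its correct value with probability at least $1/q+\alpha^4$.

Condition further on all the gaps lying in distinct components, which changes probabilities by $O(W/n)$. Expression (16) is then a product of between 4 and $4k$ literals with distinct indices. Each $j$-tuple has probability $O((W/n)^j)$, as in D.4. So D.3 supplies $\lceil\sqrt n\rceil$ fresh quadruples with noisy values of (16).

Put $\gamma_1=(1-\nu)(\gamma/2)^4$. The distinguisher answers "secret" if some run matches at least a fraction $1/q+\gamma_1/2$ of these labels.

If the samples come from a secret and $\alpha\ge\gamma/2$, the true run matches each label with probability at least $1/q+\gamma_1-o(1)$. By (15) and Hoeffding's inequality, the distinguisher answers "secret" with probability at least $\gamma/2-o(1)$.

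If the samples have uniform labels, the fresh labels are uniform and independent of all predictions. A union bound over the runs gives probability at most $n^{O(1)}e^{-\Omega(\sqrt n)}+o(1)$. This contradicts Assumption 1. ∎

**Arbitrary groups under the prime-order assumption.** Let $H\le G$ have prime order $\ell$, and draw the meanings uniformly from $H$. Noise of rate $\nu$ over $G$ can be simulated from noise of rate $(\nu\ell/q)/(1-\nu+\nu\ell/q)$ over $H$. To do so, replace each label by a uniform element of $G\setminus H$ with probability $\nu(1-\ell/q)$. Theorem 3 for $H$ then bounds the worst-case polynomial-time accuracy over $G$ by $\xi_*^k+(1-\xi_*^k)/\ell+o(1)$, using only sparse LPN over $\mathbb F_\ell$.

## E Recovery at the counting bound

### E.1 The closure is complete

The mixture (7) has total mass at most $1+3\delta$, so Poisson concentration gives the sample bound. Its polynomial is

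$$\Lambda(\xi)=\delta+(1+\delta)\sum_{j=1}^{K-1}\frac{\xi^j}{j}+\delta K\xi^{K-1}.$$

For $\xi\le1-1/K$, we have $\sum_{j\ge K}\xi^j/j\le\xi^K/(K(1-\xi))\le\xi^K$. Since $\delta K\ge1+\delta$, it follows that

$$e^{-\Lambda(\xi)}\le e^{-\delta}(1-\xi)^{1+\delta}.$$

In this range $(1-\xi)^{1+\delta}\ge K^{-2}$, which dominates the error in (12). Put $L_t=-\log(1-\hat\xi_t)$. With probability $1-o(1)$, as long as $\hat\xi_t\le1-1/K$ and $t\le\log n$,

$$L_{t+1}+\tfrac12\ge(1+\delta)\big(L_t+\tfrac12\big).$$

Hence $\hat\xi_{t_1}\ge1-1/K$ at

$$t_1=\left\lceil\frac{\log(1+2\log K)}{\log(1+\delta)}\right\rceil=O(\log\log\log n).$$

At that point $\Lambda(\hat\xi_{t_1})\ge\delta K/e\ge(6/e)\log n$. By (10), $\Lambda_v(R_{t_1})\ge2\log n$ for every remaining row $v$.

By (11), the variables $\mathbf 1[v\notin R_{t+1}]\,e^{\Lambda_v(R_t)}$ form a martingale of mean one. Markov's inequality gives

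$$\Pr\big[v\notin R_{t_1+1}\text{ and }\Lambda_v(R_{t_1})\ge2\log n\big]\le n^{-2}.$$

A union bound shows that $R_T=V$ with probability $1-o(1)$, where $T=t_1+1$.

### E.2 Proof of Theorem 4(a)

Exactness from the blank start follows from Theorem 1.

Now take $\eta=2\log(30pq)$. We claim that in the blank run every row of $R_t$ has $\theta_v\ge\eta/2$ from step $t$ onwards. By (8), such a row has confidence at least $1-1/(30p)$. A row that joins in round $t+1$ has confidence zero and an occurrence with $\pi\ge1/2$. Its first increment is therefore at least $\eta/2$, which proves the claim by induction.

Each row lies in a Poisson number of examples with mean $\Lambda(1)=O(\log n)$. With probability $1-o(1)$, all these numbers are at most some $\Delta=O(\log n)$. Set

$$\sigma=(1+2\eta K\Delta)^{-T}=\exp\big(-O(\log\log n\cdot\log\log\log n)\big)=n^{-o(1)}.$$

By Lemma 2, a run started in $[-\sigma,\sigma]$ is within 1 of the blank run in every logit at step $T$. Each row then gives wrong values total probability at most $qe^{2-\eta/2}<1/(4p)$. On every input, the correct answer consequently has probability greater than $3/4$. ∎

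### E.3 Proof of Theorem 4(b)

For bijective dictionaries, every value $y\ne o$ is taken by $\Omega(n)$ rows in each half of the positions. For uniformly random dictionaries, this holds with probability $1-o(1)$.

The examples of radius one put each row in $C_1$ independently with probability $1-e^{-\delta}$. With probability $1-o(1)$, each half therefore has $\Omega(n)$ rows of each such value in $C_1$.

Fix $y,z\ne o$. Consider the examples of radius two that join a first-half row of value $y$ to a second-half row of value $z$, both in $C_1$. Their number is Poisson with mean $\Omega(n)$. The only entry of such a trace outside $C_1$ is the cell $(y,z)$, which occurs once. Hence $C_2$ contains every cell with probability $1-o(1)$.

From then on, a trace can lack only rows in its support. Induction gives $C_{t+2}\supseteq R_t$, where $R_t$ is the set from Appendix C. Thus $C_{T+2}$ contains every entry, and Theorem 1 gives exactness. ∎

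### E.4 The inverse-square shape is necessary

Put $B(\xi)=\sum_j\beta_j\xi^j$ and $B_0(\xi)=\sum_{j\ge2}\xi^j/(j(j-1))$. Then $B'=\Lambda$, $B_0'(\xi)=-\log(1-\xi)$ and $B_0(1)=1$. Because $\xi_*$ is the least fixed point of (4), we have $B'\ge B_0'$ on $[0,\xi_*]$. On that interval,

$$0\le B(\xi)-B_0(\xi)\le B(1)-B_0(\xi_*).$$

If $B(1)\to1$ and $\xi_*\to1$, then $B\to B_0$ pointwise on $[0,1)$. The continuity theorem for generating functions gives convergence of every coefficient. ∎
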